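# Sharp Sample Sizes for Constant-Factor Consensus Maximisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search maximises consensus exactly by examining minmax fits to subsets of up to $p+1$ data, where $p$ is the number of parameters. We ask how far this size can be lowered if a constant fraction of the maximum consensus is acceptable. For minmax fits with general pseudoconvex residuals, it cannot be lowered at all. For every $p\ge2$ we construct smooth strongly convex residuals with $N$ inliers, such that the fit to any $p$ or fewer data explains no other datum. For any fixed semi-algebraic residual with convex inlier regions, however, $p$ data suffice, whichever estimate consistent with the sample is used.

Under the reprojection error, the least sufficient sample size is exactly five for homographies, seven for uncalibrated resectioning and three for triangulation. Each is one more than the usual minimal sample, on which no measurable solver has a constant-factor guarantee, even if all samples are tried. Our constants are too small to be practical, and our geometric counterexamples use strongly anisotropic projections.

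## 1. Introduction

Robust geometric estimation is often posed as a counting problem. Given $N$ data with residuals $r_i(\theta)$ and a threshold $\epsilon>0$, one seeks

$$\Psi^*=\max_\theta\Psi(\theta),\qquad \Psi(\theta)=|\{i: r_i(\theta)\le\epsilon\}|. \tag{1}$$

The data counted by the consensus $\Psi(\theta)$ are the inliers of $\theta$.

Both randomised and exact methods obtain their candidates from small subsets. RANSAC [9] takes as few data as will determine $\theta$, such as four correspondences for a homography. The A* search of Chin, Purkait, Eriksson and Suter [5] uses the minmax fit

$$\theta(\mathcal S)=\arg\min_\theta\max_{i\in\mathcal S}r_i(\theta). \tag{2}$$

Their method rests on the fact that, for pseudoconvex residuals and non-degenerate data, (1) is solved by such a fit with $|\mathcal S|\le p+1$ [7]. For a homography this means up to nine correspondences.

Chin et al. point out that smaller subsets can miss the optimum. In their triangulation experiments, enumerating all triples of views does miss it. This leaves open how much can be lost. The subset size is the exponent in the number of candidates, so it is natural to look for the least size that retains a constant fraction of $\Psi^*$. We prove four results.

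- For $p\ge2$ and unrestricted smooth strongly convex residuals, minmax fits to $p$ or fewer data can all have consensus at most $p$ while $\Psi^*=N$ (Theorem 1).
- For a fixed semi-algebraic residual with convex inlier regions, $p$ data give a constant fraction of $\Psi^*$. This holds for every solver that meets the threshold on its sample whenever possible (Theorem 2).
- For projective maps from $\mathbb R^d$ to an image, which have $3d+2$ parameters, $2d+1$ data give a constant fraction. Here the solver must meet a fixed fraction of the threshold whenever possible, as minmax fits do (Theorem 3).
- With $2d$ data ($d\ge2$), or with two views in triangulation, every measurable solver has instances on which none of its estimates explains a datum outside its sample (Theorem 4).

Table 1 collects the resulting sizes.

| Problem | Parameters | Usual minimal sample | Basis size bound | Least sufficient size |
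|---|---|---|---|---|
| Triangulation | 3 | 2 | 4 | **3** |
| Homography | 8 | 4 | 9 | **5** |
| Uncalibrated resectioning | 11 | 6 | 12 | **7** |
| Smooth strongly convex residuals | $p\ge2$ | n/a | $p+1$ | $p+1$ |

Table 1. Least sample size giving a constant fraction of $\Psi^*$. The lower bounds in the first three rows hold for all measurable solvers. The last row concerns minmax fits.

### 1.1. Related work

Consensus maximisation is NP-hard and APX-hard when the dimension is part of the input [4]. Cai et al. [3] accelerated tree search by pruning, with the same bases. If (2) is replaced by an auxiliary objective optimised subject to the thresholds, then $p$ data suffice for exactness under regularity assumptions [8]. Theorem 1 is therefore a limit on the fits used in [5], and the point of Theorem 2 is that it allows any consistent solver. To our knowledge, no constant-factor guarantee at the original threshold was known for homographies with fewer than eight correspondences.

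It is well known that an all-inlier sample can give a poor estimate. This motivated local optimisation [6] and sampling with large spans [16]. Mount et al. [12] analysed minimal samples for least trimmed squares in terms of the conditioning of the data. Our guarantees assume nothing about conditioning or the noise distribution.

Our Lemma 2 resembles the theorem that every finite point set has a small subset whose enclosing balls all contain a constant fraction of the points [2, 13]. It is also a qualitative relative of the Halperin–Sharir bounds on lower envelopes [10, 15]. We give a direct proof, which is a finite form of the indiscernible-sequence arguments used for dp-rank [11]. The idea behind Theorem 4, that too few evaluations leave the next one undetermined, is familiar from secret sharing [14].

## 2. Background

### 2.1. Residuals

A tilde denotes appending a $1$ to a vector. The following residuals are defined to be $+\infty$ when the denominator is not positive. Their *inlier regions* $\{\theta:r_i(\theta)\le\delta\}$ are convex.

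**Triangulation** A datum is a camera $\mathbf P_i\in\mathbb R^{3\times4}$ with an image point $\mathbf x_i\in\mathbb R^2$. For $\theta\in\mathbb R^3$,

$$r_i(\theta)=\left\|\frac{\mathbf P_{i,1:2}\tilde\theta}{\mathbf P_{i,3}\tilde\theta}-\mathbf x_i\right\|. \tag{3}$$

**Projective maps** A datum is a pair $(\mathbf u_i,\mathbf v_i)\in\mathbb R^d\times\mathbb R^2$. For $\theta\in\mathbb R^{3\times(d+1)}$,

$$r_i(\theta)=\left\|\frac{\theta_{1:2}\tilde{\mathbf u}_i}{\theta_3\tilde{\mathbf u}_i}-\mathbf v_i\right\|. \tag{4}$$

Homography fitting is the case $d=2$, and uncalibrated resectioning is $d=3$.

A set is *semi-algebraic* if it is defined by a finite Boolean combination of polynomial inequalities. A residual $r(x,\theta)$, where $x$ is the datum, is semi-algebraic if the set $\{(x,\delta,\theta):r(x,\theta)\le\delta\}$ is. This covers (3), (4) and linear regression.

### 2.2. Solvers

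We identify data with their indices.

**Definition 1 (Solver)** A solver assigns to each sample $\mathcal S$ an estimate $\theta_{\mathcal S}$ that depends only on $\epsilon$ and the data in $\mathcal S$. It is measurable if this dependence on the data is Borel.

**Definition 2 (Consistency)** Let $\delta\le\delta'$. A solver is $(\delta,\delta')$-consistent if $r_i(\theta_{\mathcal S})\le\delta'$ for all $i\in\mathcal S$ whenever some $\theta$ has $r_i(\theta)\le\delta$ for all $i\in\mathcal S$.

Solving one convex feasibility problem gives a $(\delta,\delta)$-consistent solver. Wherever the minmax fit exists, it meets this condition for every $\delta$. A minimiser of $\sum_{i\in\mathcal S}r_i^2$ meets it with $\delta'=\sqrt{|\mathcal S|}\,\delta$. Consistency will only be needed for the sample size under discussion.

**Definition 3 (Sufficiency)** A size $s$ is sufficient for a solver if there is $c>0$ such that $\max_{|\mathcal S|\le s}\Psi(\theta_{\mathcal S})\ge c\Psi^*$ on all instances with $\Psi^*$ large enough.

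### 2.3. Tools

We use three classical facts; see [1] for the first two.

**Property 1 (Tarski–Seidenberg)** A coordinate projection of a semi-algebraic set is semi-algebraic.

**Property 2 (Sign patterns)** For fixed $h\ge0$ and $\Delta$, any $M$ real polynomials of degree at most $\Delta$ in $h$ variables realise $\mathcal O(M^h)$ sign vectors in $\{-,0,+\}^M$.

**Property 3 (Ramsey)** For all $a,b,k$ there is $n_0$ such that every $b$-colouring of the $a$-subsets of an $n_0$-set has a $k$-subset whose $a$-subsets all have the same colour.

## 3. Minmax fits need $p+1$ data in general

Differentiable convex functions are pseudoconvex, so the residuals constructed here are of the kind allowed in [5]. We prescribe the location of every small fit, and then build residuals around these locations.

Let $p\ge2$, and let $\mathbb S$ be the family of nonempty subsets of $\{1,\dots,N\}$ of size at most $p$. Define

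$$\mu(t)=(t,t^2,\dots,t^p),\qquad t_{\mathcal S}=\sum_{i\in\mathcal S}10^i,\qquad \mathbf y_{\mathcal S}=\mu(t_{\mathcal S}).$$

Composition with $\mu$ identifies affine functions on $\mathbb R^p$ with polynomials in $t$ of degree at most $p$. Call $\mathcal T$ *earlier* than $\mathcal S$ if $t_{\mathcal T}<t_{\mathcal S}$.

**Lemma 1** For each $\mathcal S\in\mathbb S$ there are affine functions $q_{\mathcal S,j}$, $j\in\mathcal S$, that sum to zero, vanish at $\mathbf y_{\mathcal S}$, and satisfy $q_{\mathcal S,j}(\mathbf y_{\mathcal T})<0$ for every earlier $\mathcal T\in\mathbb S$ containing $j$.

**Proof** Write $\mathcal S=\{i_1<\dots<i_m\}$. If $\mathcal T$ is earlier, the largest element of the symmetric difference of $\mathcal S$ and $\mathcal T$ is some $i_b\in\mathcal S\setminus\mathcal T$. Call $b$ the type of $\mathcal T$. A set containing $i_a$ cannot have type $a$. In particular, for $m=1$ we may take $q_{\mathcal S,i_1}=0$.

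Let $m\ge2$, and put $z=t_{\mathcal S}-t$ and $\zeta_a=3\cdot10^{i_a}$. At $t=t_{\mathcal T}$ with $\mathcal T$ of type $b$, we have $\frac89 10^{i_b}<z<\frac{10}9 10^{i_b}$. Hence

$$0<z<\zeta_a/2\ \text{ if } b\le a,\qquad z>2\zeta_a\ \text{ if } b>a. \tag{5}$$

Set $R_0=R_m=0$ and

$$R_a=\frac{z^{a-1}(z-\zeta_a)}{\zeta_1\cdots\zeta_a}\qquad(1\le a<m).$$

Let $q_{\mathcal S,i_a}$ correspond to $z(R_{a-1}-R_a)$. These polynomials have degree at most $m\le p$, sum to zero, and vanish at $z=0$. It remains to show that $R_a>R_{a-1}$ at sets of type $b\ne a$.

By (5), for $1\le a<m$, the value $R_a$ is negative if $b\le a$ and positive if $b>a$. This settles $a=1$ and $a=m$. For $1<a<m$, the values $R_a$ and $R_{a-1}$ have the same sign, and

$$\frac{R_a}{R_{a-1}}=\frac{z}{|z-\zeta_{a-1}|}\cdot\frac{|z-\zeta_a|}{\zeta_a}.$$

If $b>a$, the common sign is positive and both factors exceed $1$. If $b<a$, it is negative and both factors are below $1$. In either case $R_a>R_{a-1}$. ■

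**Theorem 1** Let $N>p\ge2$ and $\alpha\ge1$. There are $\epsilon>0$ and positive, infinitely differentiable, strongly convex residuals $r_1,\dots,r_N$ on $\mathbb R^p$ such that $\Psi^*=N$ and

$$r_j(\theta(\mathcal S))>\alpha\epsilon\qquad\text{whenever }1\le|\mathcal S|\le p\text{ and }j\notin\mathcal S.$$

**Proof** We define an affine function $\ell_{\mathcal S,j}$ for every $\mathcal S\in\mathbb S$ and every $j$, starting with the case $j\in\mathcal S$.

Process the sets in increasing order of $t_{\mathcal S}$. Choose $h_{\mathcal S}\ge1$ larger than the value at $\mathbf y_{\mathcal S}$ of every function defined so far. By Lemma 1, there is $K_{\mathcal S}>0$ such that, for each $j\in\mathcal S$,

$$\ell_{\mathcal S,j}=h_{\mathcal S}+K_{\mathcal S}\,q_{\mathcal S,j}$$

is negative at $\mathbf y_{\mathcal T}$ for all earlier $\mathcal T\ni j$. After all sets are processed, choose $\epsilon>0$ larger than the values of all these functions at the origin.

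For $j\notin\mathcal S$, let $\ell_{\mathcal S,j}$ correspond to the quadratic $2\alpha\epsilon\,(1-(t-t_{\mathcal S})^2)$. It equals $2\alpha\epsilon$ at $\mathbf y_{\mathcal S}$. Since the $t_{\mathcal T}$ are distinct positive integers, it is at most $0$ at every other $\mathbf y_{\mathcal T}$ and at the origin $\mu(0)$. Altogether,

$$\ell_{\mathcal T,j}(\mathbf y_{\mathcal S})<h_{\mathcal S}=\ell_{\mathcal S,j}(\mathbf y_{\mathcal S})\qquad\text{for } j\in\mathcal S,\ \mathcal T\ne\mathcal S. \tag{6}$$

For $\eta>0$, define the strongly convex functions

$$g_j(\theta)=\max_{\mathcal T\in\mathbb S}\left\{\ell_{\mathcal T,j}(\theta)+\eta\|\theta-\mathbf y_{\mathcal T}\|^2\right\}.$$

The term $\mathcal T=\{j\}$ shows that $g_j\ge1$. Take $\eta$ so small that $g_j(0)<\epsilon$ and, by (6), only the term $\mathcal T=\mathcal S$ is active near $\mathbf y_{\mathcal S}$ when $j\in\mathcal S$.

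Let $r_j$ be the convolution of $g_j$ with a smooth, radially symmetric probability density, the same for all $j$, supported on a sufficiently small ball. Then $r_j$ is smooth and strongly convex, and $r_j(0)<\epsilon$, so $\Psi^*=N$. Jensen's inequality gives $r_j\ge g_j$. Hence $r_j(\mathbf y_{\mathcal S})\ge2\alpha\epsilon$ for $j\notin\mathcal S$.

For $j\in\mathcal S$, the convolution changes $g_j$ near $\mathbf y_{\mathcal S}$ only by a constant independent of $j$. These residuals therefore have equal values at $\mathbf y_{\mathcal S}$, and their gradients there sum to zero. So $\mathbf y_{\mathcal S}$ is the unique minimiser of their mean. Their maximum is at least their mean, with equality at $\mathbf y_{\mathcal S}$. Thus $\theta(\mathcal S)=\mathbf y_{\mathcal S}$. ■

Scaling the residuals gives any prescribed $\epsilon$. The last step also works with the root mean square in place of the maximum, so least squares fits to at most $p$ data fail on the same instance.

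## 4. Semi-algebraic residuals need only $p$ data

The inlier regions above become more complicated as $N$ grows. We now show that this is unavoidable. By a *cone* we mean a set closed under multiplication by positive scalars. It need not be closed or contain the origin. A *fibre* of $Z\subseteq\mathbb R^m\times\mathbb R^{p+1}$ is a set $\{\mathbf y:(x,\mathbf y)\in Z\}$.

**Lemma 2** For every semi-algebraic $Z\subseteq\mathbb R^m\times\mathbb R^{p+1}$, $p\ge1$, there is $c\in(0,1]$ with the following property. Let $C_1,\dots,C_n$, $n\ge p$, be fibres of $Z$ that are convex cones with a common point $\mathbf o\ne0$. For each $p$-subset $\mathcal S$, choose any $\mathbf y_{\mathcal S}\in\bigcap_{i\in\mathcal S}C_i$. Then, for $\mathcal S$ and $j$ drawn uniformly and independently,

$$\Pr[\mathbf y_{\mathcal S}\in C_j]\ge c.$$

**Proof** Call $(\mathcal S,j)$ a *hit* if $j\notin\mathcal S$ and $\mathbf y_{\mathcal S}\in C_j$. We first show that any $n_0$ indices contain a hit, where $n_0$ depends only on $Z$.

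*Removing one dimension.* For $\mathbf w\in\mathbf o^\perp$, let

$$\Lambda_j(\mathbf w)=\{\lambda\in\mathbb R:\mathbf w+\lambda\mathbf o\in C_j\}.$$

This set is closed upwards, because $C_j$ is a convex cone containing $\mathbf o$. Any two such sets are therefore nested. Say that $j$ *beats* $l$ at $\mathbf w$ if $\Lambda_j(\mathbf w)\supsetneq\Lambda_l(\mathbf w)$. Equivalently,

$$\exists\lambda:\ \mathbf w+\lambda\mathbf o\in C_j\setminus C_l. \tag{7}$$

A comparison of $j$ and $l$ has three possible outcomes: $j$ wins, $l$ wins, or they tie.

Let $\mathbf w_{\mathcal S}$ be the projection of $\mathbf y_{\mathcal S}$ onto $\mathbf o^\perp\cong\mathbb R^p$. After scaling $\mathbf y_{\mathcal S}$ by a positive number, $\mathbf w_{\mathcal S}$ is zero or lies on the boundary of $[-1,1]^p$. All the $\mathbf w_{\mathcal S}$ thus lie in a set $W$ made of one point and $2p$ affine subspaces of dimension $p-1$.

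By Property 1, (7) is decided by the signs of finitely many polynomials in $\mathbf w$, $\mathbf o$ and the parameters of the two fibres. These polynomials depend only on $Z$. Now fix any list of $k$ cones, and record the outcomes of the $k-1$ comparisons between neighbours. By Property 2, this record takes at most $Kk^{p-1}$ values as $\mathbf w$ ranges over $W$, where $K$ depends only on $Z$. Fix $k\ge 2p+2$ such that

$$\binom{k-p-1}{p}>Kk^{p-1}. \tag{8}$$

*Finding a hit.* Let $n_0$ be given by Property 3 for $(p+2)$-subsets, $3^{p+1}$ colours and this $k$. Suppose some $n_0$ indices contain no hit. Among these indices, every member of $\mathcal S$ then beats every non-member at $\mathbf w_{\mathcal S}$.

Colour each set $\mathcal T=\{j_1<\dots<j_{p+2}\}$ by a list of $p+1$ outcomes. The $a$-th is the outcome of comparing $j_a$ with $j_{a+1}$ at $\mathbf w_{\mathcal T\setminus\{j_a,j_{a+1}\}}$. Take a monochromatic $k$-set and relabel it $1,\dots,k$ in order.

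Consider a $p$-subset $\mathcal S\subseteq\{2,\dots,k-1\}$ with no two consecutive elements. Call $j\in\{2,\dots,k-1\}$ a *peak* if it beats both neighbours at $\mathbf w_{\mathcal S}$. There are three cases.

- Every member of $\mathcal S$ is a peak.
- A non-member with a neighbour in $\mathcal S$ is beaten by it, and so is not a peak.
- If $j-1,j,j+1\notin\mathcal S$, then the added pairs occupy the same positions in $\mathcal S\cup\{j-1,j\}$ and $\mathcal S\cup\{j,j+1\}$. These sets have the same colour. So if $j$ beats $j-1$, then $j+1$ beats $j$, and $j$ is not a peak.

Thus $\mathcal S$ is the set of peaks, and is determined by the record of neighbour comparisons. There are $\binom{k-p-1}{p}$ such sets, contradicting (8).

*Averaging.* A set of $n_0$ indices contains $n_0\binom{n_0-1}{p}$ pairs $(\mathcal S,j)$ with $j\notin\mathcal S$. Let $c$ be the reciprocal of this number. If $n\ge n_0$, we can draw such a pair uniformly by first drawing an $n_0$-set, so it is a hit with probability at least $c$. If $j\in\mathcal S$, then $\mathbf y_{\mathcal S}\in C_j$ always holds. Finally, if $n<n_0$, then already $\Pr[j\in\mathcal S]\ge1/n_0\ge c$. ■

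**Theorem 2** Fix a semi-algebraic residual on $\mathbb R^p$ with convex inlier regions. There is $c>0$, depending only on this residual, such that the following holds for every instance with $\Psi^*\ge p$ and every $(\epsilon,\epsilon)$-consistent solver. If $\mathcal S$ is a uniformly random $p$-subset of a maximum consensus set, then

$$\mathbb E\,\Psi(\theta_{\mathcal S})\ge c\Psi^*.$$

**Proof** Let $\theta^*$ attain the given consensus set. For each of its inliers put

$$C_i=\{(\lambda\theta,\lambda):\lambda>0,\ r_i(\theta)\le\epsilon\}.$$

These convex cones are fibres of one semi-algebraic set, with the datum and $\epsilon$ as parameters. Apply Lemma 2 with $\mathbf o=(\theta^*,1)$ and $\mathbf y_{\mathcal S}=(\theta_{\mathcal S},1)$. ■

In particular, consistent fits to triples of views give a constant-factor approximation for triangulation, for arbitrary cameras.

## 5. Sample sizes in multiple view geometry

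### 5.1. Five correspondences suffice for a homography

The component of the image error in (4) along one direction involves only $2d+1$ degrees of freedom. Lemma 2 therefore controls each direction separately with $2d+1$ data. Different directions may be controlled on different data, which we overcome by averaging over directions. This enlarges the threshold, and we recover the loss by translating the image.

**Theorem 3** For every $d\ge1$ there is $\gamma\in(0,1/2]$ such that the following holds for the residual (4). Let $s=2d+1$, $0<\delta\le\gamma\epsilon$ and $Q=\lceil2\epsilon/\delta\rceil^2$. For every $(\delta,\gamma\epsilon)$-consistent solver and every instance with $\Psi^*\ge sQ$, some sample $\mathcal S$ of size $s$ has

$$\Psi(\theta_{\mathcal S})\ge\frac{\gamma}{Q}\,\Psi^*.$$

For minmax fits take $\delta=\gamma\epsilon$, and for least squares fits take $\delta=\gamma\epsilon/\sqrt s$. In both cases the factor depends only on $d$.

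**Proof** For $\mathbf u\in\mathbb R^d$, $v\in\mathbb R$ and $\beta>0$, define the convex cone

$$C(\mathbf u,v,\beta)=\{(\mathbf a,\mathbf b)\in\mathbb R^{d+1}\times\mathbb R^{d+1}:\ \mathbf b^T\tilde{\mathbf u}>0,\ \ |\mathbf a^T\tilde{\mathbf u}-v\,\mathbf b^T\tilde{\mathbf u}|\le\beta\,\mathbf b^T\tilde{\mathbf u}\}.$$

These cones lie in $\mathbb R^{s+1}$ and are fibres of one semi-algebraic set. Let $c$ be its constant in Lemma 2, and put $\gamma=c/2$.

*Reducing the noise.* Let $\theta^*$ be optimal. The error vectors of its inliers lie in $[-\epsilon,\epsilon]^2$, which is covered by $Q$ squares of side $\delta$. One square holds the errors of a set $\mathcal J$ of at least $\Psi^*/Q\ge s$ inliers.

Compose $\theta^*$ with the image translation that moves the centre of this square to zero. The denominators are unchanged, and the resulting map $\theta^0$ has residuals at most $\delta$ on $\mathcal J$. By consistency, for every $s$-subset $\mathcal S\subseteq\mathcal J$, the estimate $\theta_{\mathcal S}$ has residuals at most $\gamma\epsilon$ on $\mathcal S$.

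*One direction.* For a unit vector $\omega\in\mathbb R^2$, put

$$\pi_\omega(\theta)=(\theta_{1:2}^T\,\omega,\ \theta_3^T),\qquad C_j^\omega=C(\mathbf u_j,\ \omega^T\mathbf v_j,\ \gamma\epsilon).$$

Then $\pi_\omega(\theta)\in C^\omega_j$ exactly when the denominator at $j$ is positive and the error vector $\mathbf e$ at $j$ satisfies $|\omega^T\mathbf e|\le\gamma\epsilon$.

The nonzero point $\pi_\omega(\theta^0)$ lies in $C_j^\omega$ for all $j\in\mathcal J$, and $\pi_\omega(\theta_{\mathcal S})$ does so for all $j\in\mathcal S$. Draw $\mathcal S$ and $j$ uniformly and independently from $\mathcal J$. Lemma 2 gives

$$\Pr[\pi_\omega(\theta_{\mathcal S})\in C_j^\omega]\ge2\gamma\qquad\text{for every }\omega. \tag{9}$$

*All directions.* Fix a pair $(\mathcal S,j)$ with $r_j(\theta_{\mathcal S})>\epsilon$. If this residual is infinite, no $\omega$ satisfies the event in (9). Otherwise the fraction of directions that do is

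$$\frac2\pi\arcsin\frac{\gamma\epsilon}{r_j(\theta_{\mathcal S})}\le\frac2\pi\arcsin\gamma\le\gamma.$$

Averaging (9) over $\omega$ yields $2\gamma\le\Pr[r_j(\theta_{\mathcal S})\le\epsilon]+\gamma$. The expected number of inliers of $\theta_{\mathcal S}$ in $\mathcal J$ is therefore at least $\gamma|\mathcal J|\ge\gamma\Psi^*/Q$. ■

Enumeration is not needed to find a good sample. By the last expectation, at least a fraction $\gamma/2$ of the $s$-subsets of $\mathcal J$ give consensus at least $\gamma|\mathcal J|/2$. For fixed $d$ and $\delta/\epsilon$, random sampling thus reaches a constant fraction of $\Psi^*$ after $\mathcal O((N/\Psi^*)^s)$ draws in expectation.

### 5.2. Minimal samples do not suffice

For the matching lower bounds we use random instances, in which a sample leaves one sensitive coordinate of every other datum undetermined.

**Lemma 3** Let $N>s$, and let $\mathbf z\in[-R,R]^N$ be a random vector of which any $s+1$ coordinates have a joint density bounded by $K$. Suppose that datum $j$ is a Borel function of $z_j$, and that

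$$r_j(\theta)\ge L\,|\psi_j(\theta)-z_j|$$

for non-random Borel functions $\psi_j$. If $L>2\epsilon K(2R)^sN^{s+1}$, then for every measurable solver there is an outcome of $\mathbf z$ with $r_j(\theta_{\mathcal S})>\epsilon$ whenever $1\le|\mathcal S|\le s$ and $j\notin\mathcal S$.

**Proof** Fix $(\mathcal S,j)$ and extend $\mathcal S$ to an $s$-set avoiding $j$. The coordinates in this set determine $\psi_j(\theta_{\mathcal S})$. The event $r_j(\theta_{\mathcal S})\le\epsilon$ then confines $z_j$ to an interval of length $2\epsilon/L$. By Fubini's theorem, its probability is at most $2\epsilon K(2R)^s/L$. A union bound over at most $N^{s+1}$ pairs finishes the proof. ■

**Theorem 4** Let $s=2d$ for the residual (4) with $d\ge2$, or $s=2$ for the residual (3). Fix a measurable solver, $N>s$ and $0<\tau\le\epsilon$. There are $N$ data such that

1. some $\theta^*$ has all $N$ residuals at most $\tau$;
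2. for $1\le|\mathcal S|\le s$, the estimate $\theta_{\mathcal S}$ has no inlier outside $\mathcal S$.

For (4), $\theta^*$ has rank three. For (3), all cameras are calibrated.

**Proof** Fix $0<t_1<\dots<t_N<1$.

*Projective maps.* Let $\mathbf u_i=(t_i,t_i^3,\dots,t_i^{2d-1})$. Draw $(a_0,\mathbf a,\mathbf b)$ uniformly from the ball of radius $\eta$ about the origin of $\mathbb R\times\mathbb R^d\times\mathbb R^d$. Set

$$z_i=\frac{t_i+a_0+\mathbf a^T\mathbf u_i}{1+\mathbf b^T\mathbf u_i},\qquad \mathbf v_i=(Lz_i,\ t_i^3).$$

Let $\theta^*$ be the map

$$\mathbf u\mapsto\frac{\big(L(u_1+a_0+\mathbf a^T\mathbf u),\ u_2\big)}{1+\mathbf b^T\mathbf u}.$$

It matches the first coordinate of each $\mathbf v_i$ exactly. For small $\eta$, chosen independently of $L$, it has rank three, positive denominators on the data, and residuals at most $\tau$.

At the origin, the gradient of $z_i$ with respect to $(a_0,\mathbf a,\mathbf b)$ is $(1,\mathbf u_i,-t_i\mathbf u_i)$. Up to signs and order, this is $(1,t_i,t_i^2,\dots,t_i^{2d})$. Any $2d+1$ of the $z_i$ thus have a nonsingular Vandermonde Jacobian.

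By the inverse function theorem, we can shrink $\eta$ so that each of these finitely many maps is injective on the ball, with Jacobian determinant bounded away from zero. This gives bounds $K$ and $R$ independent of $L$.

Let $\psi_j(\theta)$ be $1/L$ times the first coordinate of the image of $\mathbf u_j$ under $\theta$, or $0$ if the denominator is not positive. Lemma 3 applies for large $L$.

*Triangulation.* Let $\mathbf R_i$ be a rotation with rows $\mathbf a_i^T,\mathbf b_i^T,\mathbf n_i^T$, where $\mathbf n_i$ is parallel to $(1,t_i,t_i^2)$. For $L\ge2$, put

$$\mathbf P_i=[\,\mathbf R_i\mid(L^3,0,L)^T\,].$$

For $\theta$ in front of this camera, the first image coordinate is $L^2+L\psi_i(\theta)$, where

$$\psi_i(\theta)=\frac{L^{-2}\mathbf a_i^T\theta-\mathbf n_i^T\theta}{1+L^{-1}\mathbf n_i^T\theta}.$$

Set $\psi_i=0$ elsewhere. Draw $\theta^*$ uniformly from the unit ball, and let $z_i=\psi_i(\theta^*)$ and $\mathbf x_i=(L^2+Lz_i,\ 0)$. Then $r_i(\theta^*)\le1/(L-1)$, which is at most $\tau$ for large $L$.

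As $L\to\infty$, the function $\psi_i$ and its gradient converge uniformly on the unit ball to $-\mathbf n_i^T\theta$ and its gradient. Any three of the $\mathbf n_i$ are linearly independent. So for all large $L$, any three of the $\psi_i$ form an injective map on the ball, with Jacobian determinant uniformly bounded away from zero. Again $K$ and $R$ can be taken independent of $L$, and Lemma 3 applies. ■

The homography example does not rely on singular samples. No three of the points $(t_i,t_i^3)$ are collinear, and for small $\eta$ the same is true of the $\mathbf v_i$. After the stretch by $L$ is undone, every four-point homography is close to the identity, so it has positive denominators on all the data.

The four-point algorithm therefore returns a valid, exact fit on each of the $\binom N4$ samples, and each fit has consensus four. Yet one homography explains all $N$ correspondences, with errors as far below $\epsilon$ as we please.

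Theorems 2–4 give the first three rows of Table 1. Theorem 1 and the basis size bound [7] give the last.

## 6. Conclusions

For general pseudoconvex residuals with $p\ge2$, the minmax fits of tree search cannot be restricted to fewer than $p+1$ data without losing every constant-factor guarantee. For the reprojection errors considered here they can, and we found the exact limit, which is one datum above the usual minimal sample.

Two questions remain. Our constants come from Ramsey's theorem, so the true worst-case ratios for five-point homography fitting and three-view triangulation are undetermined. Our geometric counterexamples use a strongly stretched image, or rays almost parallel to the image plane. We have not determined how the loss of minimal samples depends on a bound on this anisotropy.
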